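# Asymptotically Optimal Pure Differentially Private Mechanisms for Linear Queries on Euclidean Records, in Every Norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how closely a polynomial-time mechanism can approach the least error that pure differential privacy allows for a given set of linear queries. Bhaskara, Dadush, Krishnaswamy and Talwar [BDKT12] came within a factor $O(\log^2 d)$ of the optimal $\ell_2^2$ error. We show that when records are vectors bounded in Euclidean norm, the ratio can be brought down to $1+\gamma$ in two broad regimes. The error is the expectation of an arbitrary norm given by an oracle, such as the maximum error. As in [BDKT12], databases are real vectors of unbounded size.

For Euclidean neighborhoods, our mechanism is within an absolute constant of optimal for every query matrix and every norm. It is within $1+\gamma$ once the optimum exceeds $\mathrm{poly}(1/\gamma)$ times the sensitivity over $\varepsilon$. For any workload over $n$ types of $D$-dimensional records, it is within $1+\gamma$ once $D\ge \mathrm{poly}(\log n,1/\gamma)$, provided the norm is invariant under signed permutations of the $D$ coordinates. For scalar records the ratio we obtain is only $O(\log^{3/2}n)$.

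The noise comes from a closed Gaussian random walk penalized by the error norm. The analysis also identifies the optimum, to first order, with a Dirichlet eigenvalue. For example, releasing $d$ numbers of $\ell_2$ sensitivity one has optimal maximum error $(\pi+o(1))\sqrt d/\varepsilon$.

**Keywords:** Differential privacy, instance optimality, log-concave sampling

## 1. INTRODUCTION

Two basic questions about a set of linear queries are how much error differential privacy [DMNS06] forces, and whether that error can be attained efficiently. Hardt and Talwar [HT10] and Bhaskara et al. [BDKT12] answered both up to polylogarithmic factors for Euclidean error. Their bounds rest on covariance matrices and volumes of projections, and their ratio grows with the dimension. We ask for a ratio close to one, in whichever norm the analyst chooses.

A database is a vector $x=(x_1,\dots,x_n)\in\mathbb R^N$ divided into blocks $x_i\in\mathbb R^{N_i}$, and we put
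$$|x|=\sum_{i=1}^n\|x_i\|_2 .$$
For instance, each individual may have a type $i$ and a vector of length at most one, with $x_i$ the sum of the vectors of type $i$. The case $n=1$ gives Euclidean neighborhoods, and blocks of dimension one give $\ell_1$ neighborhoods. The query is a nonzero $d\times N$ matrix $F$.

**Definition 1.1.** *A mechanism $M$ is $\varepsilon$-differentially private if $\Pr[M(x)\in S]\le e^{\varepsilon|x-x'|}\Pr[M(x')\in S]$ for all $x,x'\in\mathbb R^N$ and all measurable $S\subseteq\mathbb R^d$.*

**Error of the Mechanism.** Fix any norm $\|\cdot\|$ on $\mathbb R^d$, given by an evaluation oracle. Let $\mathrm{err}(M)=\sup_x\mathbb E\|M(x)-Fx\|$. Let $\mathrm{opt}$ be the infimum of $\mathrm{err}(M)$ over all $\varepsilon$-differentially private mechanisms, efficient or not. The sensitivity is $\Delta=\max_{|x|\le1}\|Fx\|$.

**Our Results.** Call a positive definite matrix $Q$ *admissible* if $x^TQx\le|x|^2$ for all $x$. Put $\Gamma(Q)=\mathbb E\|FG_Q\|$, where $G_Q\sim N(0,Q^{-1})$. Thus $Q$ describes a Gaussian mechanism of unit sensitivity, and $\Gamma(Q)$ is its error. Throughout, $C$ denotes absolute constants.

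**Theorem 1.2.** *Given $F$, the norm, an admissible $Q$, $\varepsilon>0$ and $\gamma\in(0,1)$, there is an $\varepsilon$-differentially private mechanism $M$ that runs in time $\mathrm{poly}(N,d,1/\gamma)$ and satisfies*
$$\mathrm{err}(M)\le(1+\gamma)\,\mathrm{opt}+\frac{C\sqrt{\log(2n/\gamma)}}{\gamma\varepsilon}\,\Gamma(Q).$$

The second term is of the order of the error of a Gaussian mechanism with the usual calibration for $(\gamma\varepsilon,\gamma/n)$-privacy. So we match the optimum to first order whenever pure privacy is substantially more expensive than that. The next two results say when this happens.

**Corollary 1.3 (Euclidean neighborhoods).** *Let $n=1$. For every $F$ and every norm, a polynomial-time $\varepsilon$-differentially private mechanism has error at most $C\cdot\mathrm{opt}$. If $\mathrm{opt}\ge C\gamma^{-4}\log(2/\gamma)\,\Delta/\varepsilon$, then error $(1+\gamma)\,\mathrm{opt}$ is attained in time $\mathrm{poly}(N,d,1/\gamma)$.*

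**Corollary 1.4 (Workloads on vector records).** *Let the database be an $n\times D$ matrix $x$ whose rows are the blocks, and let the query be $x\mapsto Wx$ for any $d\times n$ matrix $W$. Suppose the error norm on $d\times D$ matrices is invariant under permuting the columns and changing their signs. Then an $\varepsilon$-differentially private mechanism running in time $\mathrm{poly}(n,d,D,1/\gamma)$ has error at most*
$$\Big(1+\gamma+\frac{C\sqrt{\log(2n/\gamma)}\,\log(2nD)}{\gamma\sqrt D}\Big)\,\mathrm{opt}.$$
*In particular, ratio $1+\gamma$ is attained when $D\ge C\gamma^{-4}\log^3(2nD/\gamma)$.*

Corollary 1.4 covers, for example, prefix sums and range queries over vectors, under any entrywise $\ell_p$ error including $p=\infty$. We also determine the optimum itself in the Euclidean case.

**Theorem 1.5.** *Let $n=1$ and $F=I$. Let $\lambda_1$ be the first Dirichlet eigenvalue of the Laplacian on the unit ball of the error norm. Then*
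$$\mathrm{opt}=(2+o(1))\,\sqrt{\lambda_1}/\varepsilon\qquad\text{as }\lambda_1/\Delta^2\to\infty,$$
*uniformly over dimensions and norms.*

For the maximum norm, $\Delta=1$ and $\lambda_1=\pi^2d/4$, so $\mathrm{opt}=(\pi+o(1))\sqrt d/\varepsilon$. The $K$-norm mechanism of [HT10] has error about $\sqrt{2d\ln d}/\varepsilon$ here.

### A Note about the Model

Definition 1.1 is the one used in [BDKT12], specialized to our norm $|\cdot|$. The benchmark is therefore the best mechanism on real databases of unbounded size. Euclidean neighborhoods arise whenever contributions are clipped, as in [MM09]. We count real arithmetic operations, oracle calls and exact samples from standard one-dimensional distributions as single steps. Privacy is exact, even though the internal sampling and integration are approximate. The polynomials in the running time have large degree.

### Open Problems

We do not obtain a constant ratio for scalar records: Corollary 1.4 with $D=1$ gives $O(\log^{3/2}(2n))$ in every norm. For $n=1$ and $\mathrm{opt}=O(\Delta/\varepsilon)$ we prove a constant ratio but no approximation scheme. A practical implementation would also be of interest.

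### Related Work

The line of work on relative guarantees [HT10, BDKT12] was extended to approximate privacy and other error measures in [NTZ13, ENU20, NT24]. The slicing conjecture assumed in [HT10] is now a theorem [KL25], but this does not remove the logarithmic losses of the recursive mechanisms. Exactly optimal mechanisms are known in one dimension [GRS09, GV16]. For generic bounded queries, the union-bound loss in the maximum error was removed in [SU16, GKM21, DK22]. Recent work gives tight rates for particular queries, including continual counting [BDL26] and covariance estimation [Cov26]. We know of no earlier efficient pure mechanism with ratio tending to one for general queries and norms.

Fisher information and Schrödinger ground states have been used to design private noise in [FS19, AAC+23]. The log-concavity of ground states was proved with path integrals by Brascamp and Lieb [BL76], and sampling closed paths is the method of path-integral Monte Carlo [Cep95]. Lipschitz envelopes are a standard route to pure privacy [BCSZ18]. Our exact sampling step builds on [AK91, BST14].

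### Techniques

Write the noise density as $e^{-V}$. Privacy asks that each block of $\nabla V$ have length at most $\varepsilon$ at every point. We first ask for this only in mean square, which is a constraint on Fisher information. The relaxed problem is an eigenvalue problem in $N$ dimensions. Its solution is approximated by a marginal of an explicit log-concave measure on closed paths, so it can be sampled in polynomial time. The partition function of this measure also lower bounds the error of every private mechanism.

We then show that the relaxation loses little. After a small Gaussian is added, Prékopa's theorem forces the length of each block of $\nabla V$ to have a sub-Gaussian upper tail. Consequently $V$ can be replaced by its Lipschitz envelope at a cost of $1+O(\gamma)$.

## 2. PRELIMINARIES

The dual of $|\cdot|$ is $|\theta|_*=\max_i\|\theta_i\|_2$. A function is *$s$-Lipschitz* if it is so with respect to $|\cdot|$. We write $\nabla_i$ for the gradient in block $i$. The Fisher matrix of a vector $X$ with density $p$ is $J(X)=4\int\nabla\sqrt p\,(\nabla\sqrt p)^T$, and $J_i(X)$ is the trace of its $i$th diagonal block. If $p=e^{-V}$ is smooth, then $J_i(X)=\mathbb E\|\nabla_iV(X)\|_2^2$. Adding an independent vector does not increase $J_i$.

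Let $r_\rho$ be the density proportional to $e^{-|x|/\rho}$. It can be sampled exactly, block by block, and under it $\mathbb E|x|=N\rho$.

**Normalization.** The map $M\mapsto M(\varepsilon\,\cdot)/\varepsilon$ reduces everything to $\varepsilon=1$, which we assume from now on. We scale $F$ so that $\max_j\|Fe_j\|=1$. Then $\|Fx\|\le\sqrt N\|x\|_2$ and $1\le\Delta\le\sqrt N$. Adding noise with density $r_1$ to $x$ shows $\mathrm{opt}\le N\Delta$. For $|x|\le1$ and any private $M$,
$$\|Fx\|\le\mathbb E\|M(0)\|+\mathbb E\|M(0)-Fx\|\le(1+e)\,\mathrm{err}(M).$$
Hence
$$1/4\le\Delta/4\le\mathrm{opt}\le N^{3/2}.\tag{1}$$
We write $\mathrm{poly}$ for quantities bounded by a fixed polynomial in $N$ and $1/\gamma$.

### 2.1 Convex Geometry

We use the following standard results.

**Fact 2.1** (Prékopa [Pré73]). *Marginals of log-concave functions are log-concave.*

**Fact 2.2** (Borell [Bor74]). *Let $X$ be log-concave and $c$ a seminorm, with $\Pr[c(X)>t]\le1/4$. Then $\Pr[c(X)>ut]\le2e^{-u/C}$ for all $u>0$. In particular, $(\mathbb Ec(X)^k)^{1/k}\le Ck\,\mathbb Ec(X)$.*

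**Fact 2.3** (Pisier [Pis89]). *Let $c$ be a norm on $\mathbb R^N$, let $G$ be a standard Gaussian in $\mathbb R^N$, and let $Y$ be a random vector on the same probability space. If $B=\mathbb E[YG^T]$, then $\mathbb Ec(BG)\le C\log(2N)\,(\mathbb Ec(Y)^2)^{1/2}$.*

Also, by Jensen's inequality, the expected seminorm of a centered Gaussian is monotone in its covariance.

Call a convex function $U$ on $\mathbb R^{\mathrm{poly}}$ *tame* if we can evaluate it efficiently and $\|z\|_2/R-R\le U(z)\le R(1+\|z\|_2^2)$ for some $R=\mathrm{poly}$.

**Fact 2.4** ([AK91, LV06]). *For tame $U$, one can sample from the density proportional to $e^{-U}$ within total variation $\zeta$. One can also compute $\int e^{-U}$ within a factor $1\pm\eta$, with probability $1-\zeta$. The time is polynomial in $N,d,1/\gamma,1/\eta$ and $\log(1/\zeta)$.*

**Fact 2.5** ([AK91]; see [BST14]). *For a convex $O(1)$-Lipschitz potential on a cube of side $\mathrm{poly}$, the lazy Metropolis walk on a sufficiently fine grid of spacing $1/\mathrm{poly}$ has spectral gap at least $1/\mathrm{poly}$.*

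## 3. THE MECHANISM

We may assume that $\gamma$ is below a small absolute constant. Put
$$b=\gamma^2/N,\qquad c(x)=\|Fx\|+b\|x\|_2 .$$
Then $c$ is a norm on $\mathbb R^N$ with $b\|x\|_2\le c(x)\le2\sqrt N\|x\|_2$.

**The Loop subroutine.** The mechanism relies on the following result, which is proved in Sections 4 and 5.

**Theorem 3.1.** *In time polynomial in $N,d,1/\gamma$ and $\log(1/\zeta)$, the procedure* Loop *returns a description of an even log-concave vector $X_0$ in $\mathbb R^N$ with the following properties.*

1. *With probability $1-\zeta$, we have $J_i(X_0)\le1$ for all $i$ and $\mathbb Ec(X_0)\le(1+C\gamma)\,\mathrm{opt}$.*
2. *Always, $\mathbb E|X_0|\le\mathrm{poly}$, and $X_0=Tz+G'$. Here $z$ has density proportional to $e^{-U}$ for a tame $U$, the linear map $T$ has norm at most $\mathrm{poly}$, and $G'$ is an independent centered Gaussian whose covariance has eigenvalues in $[1/\mathrm{poly},\mathrm{poly}]$.*

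We replace $Q$ by $(Q+I)/2$. This keeps it admissible, multiplies $\Gamma(Q)$ by at most $\sqrt2$, and ensures $I/2\preceq Q\preceq nI$. Put
$$\kappa=\gamma\big/\sqrt{2\log(n/\gamma^2)} .$$

> **procedure** noise$(F,Q,\gamma)$
> 1. Let $X_0$ be the vector returned by Loop.
> 2. Let $p=e^{-V}$ be the density of $X_0+G_Q/\kappa$, with independent summands.
> 3. Let $\bar V(x)=\min_v\{V(x+v)+(1+2\gamma)|v|\}$, and let $q$ be the density proportional to $e^{-\bar V}$.
> 4. Return a vector $X$ sampled from $q$ by the method of Theorem 6.1.

On database $x$, the mechanism outputs $F(x+(1+3\gamma)X)$.

### 3.1 Privacy Analysis

The function $\bar V$ is convex and $(1+2\gamma)$-Lipschitz. Theorem 6.1 shows that the vector $X$ actually returned has a $(1+3\gamma)$-Lipschitz log-density, whatever the outcome of Step 1. So $(1+3\gamma)X$ has a 1-Lipschitz log-density, and adding it to $x$ is 1-differentially private. Applying $F$ preserves privacy. So does averaging over Step 1, which does not see the data.

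### 3.2 Error Analysis

The next two lemmas hold for any even log-concave $X_0$ with $J_i(X_0)\le1$ for all $i$, and any admissible $Q$. The function $V$ is then smooth and convex, and $\mathbb E_p\|\nabla_iV\|_2\le1$. Since $p$ is a Gaussian convolution, $\nabla^2V\preceq\kappa^2Q$. Hence
$$\langle\nabla V(x),v\rangle\le V(x+v)-V(x)\le\langle\nabla V(x),v\rangle+\kappa^2|v|^2/2.\tag{2}$$

The first lemma is a functional form of the concavity of parallel volumes; compare [CF13].

**Lemma 3.2.** *Let $H$ be $\mathbb R^N$ or one of its blocks, and let $h(\theta)=\max\{\langle\theta,v\rangle:v\in H,\ |v|\le1\}$. For $s,t\ge0$ define*
$$g_t(x)=\max\{p(x+v)e^{-s|v|}:v\in H,\ |v|\le t\}.$$
*Then $\int g_t\le\exp\big(t\,\mathbb E_p(h(\nabla V)-s)_+\big)$.*

**Proof:** The function $(x,t)\mapsto g_t(x)$ is log-concave. By Fact 2.1, $\log\int g_t$ is concave in $t$, and it vanishes at $t=0$. The first inequality in (2) gives $g_u\le p\exp(u(h(\nabla V)-s)_+)$. So for $0<u\le t$,
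$$\frac1t\log\int g_t\le\frac1u\log\mathbb E_p\exp\big(u(h(\nabla V)-s)_+\big).$$
The expectation is finite for small $u$, because $\nabla V$ is Lipschitz and $p$ has exponential tails. Let $u\to0$. ∎

**Lemma 3.3.** *We have $\mathbb E_q\|Fx\|\le(1+C\gamma)\big(\mathbb E\|FX_0\|+\Gamma(Q)/\kappa\big)$.*

**Proof:** Apply Lemma 3.2 to block $i$ with $s=0$. The second inequality in (2) gives $g_t\ge p\exp(t\|\nabla_iV\|_2-\kappa^2t^2/2)$. Therefore
$$\mathbb E_p\exp(t\|\nabla_iV\|_2)\le\exp(t+\kappa^2t^2/2).$$
Use $u_+\le e^{tu}/t$ with $t=\gamma/\kappa^2$, and sum over the blocks. This yields
$$\delta:=\mathbb E_p(|\nabla V|_*-1-\gamma)_+\le\frac{n\kappa^2}{\gamma}\,e^{-\gamma^2/(2\kappa^2)}=\gamma\kappa^2\le\gamma^3 .$$

Now apply Lemma 3.2 to $H=\mathbb R^N$ with $s=1+\gamma$, and put $\bar p=e^{-\bar V}$. Since $g_t$ increases with $t$,
$$p\le\bar p\le\sup_{t\ge0}e^{-\gamma t}g_t\le\int_0^\infty\gamma e^{-\gamma t}g_t\,dt .$$
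So the mass $\mu=\int\bar p$ satisfies $1\le\mu\le\gamma/(\gamma-\delta)\le1+2\gamma^2$.

Write $q=p/\mu+(\bar p-p)/\mu$. The second term is at most $q$ pointwise and has mass at most $2\gamma^2$. By Cauchy–Schwarz, and by Fact 2.2 for the log-concave density $q$,
$$\mathbb E_q\|Fx\|\le\mathbb E_p\|Fx\|+\sqrt2\,\gamma\,(\mathbb E_q\|Fx\|^2)^{1/2}\le\mathbb E_p\|Fx\|+C\gamma\,\mathbb E_q\|Fx\| .$$
Finally, $\mathbb E_p\|Fx\|\le\mathbb E\|FX_0\|+\Gamma(Q)/\kappa$. ∎

**Proof of Theorem 1.2:** If Step 1 succeeds, then Theorem 3.1, Lemma 3.3 and Theorem 6.1 bound the error by $(1+C\gamma)(\mathrm{opt}+\Gamma(Q)/\kappa)+C\gamma$. If it fails, the error is at most $\mathrm{poly}$ by Theorem 6.1. Taking $\zeta=1/\mathrm{poly}$ makes this contribution at most $\gamma$. The additive $O(\gamma)$ is absorbed using (1). Dividing $\gamma$ by a constant completes the proof. ∎

## 4. A LOWER BOUND ON NOISE

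We first extract a smooth density from an arbitrary mechanism, using a Laplace-type prior as in the symmetrization of [BDKT12]. For $a\in\mathbb R^d$, let $c_a(x)=\|Fx-a\|+b\|x\|_2$.

**Lemma 4.1.** *There are $a\in\mathbb R^d$ and a random vector $X^*$ in $\mathbb R^N$ with a $(1+\gamma)$-Lipschitz log-density such that $\mathbb Ec_a(X^*)\le\mathrm{opt}+2\gamma$.*

**Proof:** Take a private $M$ with $\mathrm{err}(M)\le\mathrm{opt}+\gamma$. Let $\ell_x(a)$ be the density of $M(x)$ with respect to the law of $M(0)$. For almost every $a$, the map $x\mapsto\log\ell_x(a)$ is 1-Lipschitz on rational points. Its continuous extension gives the density of $M(x)$ for every $x$.

Draw $x$ from $r_{1/\gamma}$ and then $a$ from $M(x)$. Given $a$, the log-density of $x$ is $(1+\gamma)$-Lipschitz. Moreover,
$$\mathbb Ec_a(x)\le\mathrm{err}(M)+bN/\gamma\le\mathrm{opt}+2\gamma .$$
Fix an $a$ for which the conditional expectation is no larger. ∎

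### 4.1 The loop measure

Put $\tau=\gamma^2/N^2$ and
$$\Omega=\Big\{\omega\in\mathbb R^n:\ \omega_i\ge\gamma/n,\ \sum_i\omega_i=1\Big\}.$$
Let $A_i$ be minus the Laplacian in block $i$. For $\omega\in\Omega$ let $A=\sum_i\omega_iA_i$ and $P=e^{-\tau A}$. The operator $P$ is convolution with the Gaussian density $g$ that has covariance $2\tau\omega_iI$ in block $i$. Define
$$S=P^{1/2}e^{-\tau c}P^{1/2},$$
where $e^{-\tau c}$ acts by multiplication on $L^2(\mathbb R^N)$.

The operator $P^{1/2}e^{-\tau c/2}$ is Hilbert–Schmidt. Hence $S$ is positive and trace class. It is also injective and has norm at most one. With indices taken modulo $m$,
$$Z_m:=\operatorname{tr}S^m=\int\prod_{t=0}^{m-1}e^{-\tau c(z_t)}\,g(z_{t+1}-z_t)\,dz .\tag{3}$$
The normalized integrand is the *loop measure*. It is even and log-concave.

We have $Z_1=g(0)\int e^{-\tau c}\le(N/\gamma)^{CN}$. So we can fix $m=\mathrm{poly}$, with $m\ge1+1/\gamma$, such that
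$$\log Z_1\le\gamma\tau(m-1)\quad\text{for all }\omega\in\Omega.\tag{4}$$
The potential of the loop measure is then tame. Define
$$f(\omega)=-\frac{\log Z_m}{m\tau},\qquad E^*=3(\mathrm{opt}/4)^{2/3}.$$
By (1), $1/3\le E^*\le2N$. The following theorem is our lower bound on $\mathrm{opt}$.

**Theorem 4.2.** *For every $\omega\in\Omega$, we have $f(\omega)\le(1+C\gamma)E^*$.*

**Proof:** Take $a$ and $X^*$ from Lemma 4.1. For $\alpha>0$, let $\chi^2$ be the density of $\alpha X^*$. Then
$$\langle\chi,A\chi\rangle\le\frac{(1+\gamma)^2}{4\alpha^2},\qquad\int c_{\alpha a}\chi^2\le\alpha(\mathrm{opt}+2\gamma).$$
For the best $\alpha$, the two right sides sum to $3\big((1+\gamma)(\mathrm{opt}+2\gamma)/4\big)^{2/3}\le(1+C\gamma)E^*$.

Let $\phi=P^{1/2}\chi$. Then $\int\phi^2\ge1-\tau\langle\chi,A\chi\rangle$. By Jensen's inequality, $\phi^2\le P^{1/2}(\chi^2)$. The Gaussian step of $P^{1/2}$ has expected $c$-norm at most $2N\sqrt\tau=2\gamma$, so
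$$\int c_{\alpha a}\phi^2\le\int c_{\alpha a}\chi^2+2\gamma .$$
Let $S'$ be defined like $S$, with $c_{\alpha a}$ in place of $c$. Using $e^{-u}\ge1-u$, we get
$$\langle\chi,S'\chi\rangle=\int e^{-\tau c_{\alpha a}}\phi^2\ge1-\tau(1+C\gamma)E^* .$$

Now consider the integral (3) with $c_y$ in place of $c$, as a function of $y\in\mathbb R^d$. It is even, and it is log-concave by Fact 2.1. So it is largest at $y=0$, and
$$Z_m\ge\operatorname{tr}(S')^m\ge\langle\chi,S'\chi\rangle^m .$$
Take logarithms and use $\tau E^*\le2\gamma^2$. ∎

## 5. CONSTRUCTING THE NOISE $X_0$

We now show that one point of the loop nearly attains this lower bound. Let $\sigma_j\in(0,1]$ be the eigenvalues of $S$, with real orthonormal eigenfunctions $\psi_j$. Put
$$\pi_j=\sigma_j^m/Z_m,\qquad k_i=\sum_j\pi_j\langle\psi_j,A_i\psi_j\rangle,\qquad\bar k=\sum_i\omega_ik_i .$$
Expectations in this section are under the loop measure.

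### 5.1 The energy of the loop

**Lemma 5.1.** *For every $\omega\in\Omega$, we have $\bar k+\mathbb Ec(z_0)\le(1+C\gamma)E^*$.*

**Proof:** Let $\phi_j=P^{1/2}\psi_j$. By (3), the density of $z_0$ is $\sum_j\pi_j\sigma_j^{-1}e^{-\tau c}\phi_j^2$. The eigenvalue equation says that $P^{-1/2}\psi_j=\sigma_j^{-1}e^{-\tau c}\phi_j$. Hence
$$\mathbb Ee^{-\tau c(z_0)}=\sum_j\pi_j\sigma_j\|P^{-1/2}\psi_j\|_{L^2}^2\ge\sum_j\pi_j\sigma_j\,e^{\tau\langle\psi_j,A\psi_j\rangle},$$
where the last step is Jensen's inequality for the spectral measure of $A$. Concavity of the logarithm gives
$$\tau\bar k-\log\mathbb Ee^{-\tau c(z_0)}\le-\sum_j\pi_j\log\sigma_j .$$
Since $\sum_j\pi_j\sigma_j^{1-m}=Z_1/Z_m$, one more use of concavity bounds the right side by $(\log Z_1-\log Z_m)/(m-1)$. By (4) and Theorem 4.2, we conclude that
$$\tau\bar k+\mathbb E\big(1-e^{-\tau c(z_0)}\big)\le\tau B,\qquad\text{where }B=(1+C\gamma)E^*.\tag{5}$$

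As $\bar k\ge0$ and $8\tau B\le1$, inequality (5) implies $\Pr[c(z_0)>8B]\le1/4$. The vector $z_0$ is log-concave, so Fact 2.2 gives $\mathbb Ec(z_0)^2\le CN^2$. Substituting $1-e^{-u}\ge u-u^2/2$ into (5), we obtain
$$\bar k+\mathbb Ec(z_0)\le B+C\tau N^2=B+C\gamma^2 .\qquad∎$$

Let $Y=(z_0+z_1)/2+G''$, where $G''$ is an independent centered Gaussian with covariance $(\tau\omega_i/2)I$ in block $i$. This is the point obtained by splitting one step of the loop into two half-steps.

**Lemma 5.2.** *We have $J_i(Y)\le4k_i$ and $\mathbb Ec(Y)\le\mathbb Ec(z_0)+2\gamma$.*

**Proof:** The density of $Y$ is $S^m(y,y)/Z_m=\sum_j\pi_j\psi_j(y)^2$. By Cauchy–Schwarz,
$$\Big\|\nabla_i\sum_j\pi_j\psi_j^2\Big\|_2^2\le4\Big(\sum_j\pi_j\psi_j^2\Big)\Big(\sum_j\pi_j\|\nabla_i\psi_j\|_2^2\Big).$$
Dividing by the density and integrating gives the first claim. The second follows from the triangle inequality, since $z_0$ and $z_1$ have the same law and $\mathbb Ec(G'')\le2N\sqrt\tau$. ∎

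### 5.2 Choosing the weights

Lemma 5.1 controls the weighted average $\bar k$, but we need to control every $k_i$. We achieve this by moving $\omega$ uphill on $f$.

Since $\partial P/\partial\omega_i=-\tau P^{1/2}A_iP^{1/2}$, we have $\partial Z_m/\partial\omega_i=-m\tau\operatorname{tr}(A_iS^m)$. Differentiating the integral in (3) gives a second expression for the same derivative. Together they show that
$$\frac{\partial f}{\partial\omega_i}=k_i=\frac{N_i}{2\tau\omega_i}-\frac{\mathbb E\|(z_1-z_0)_i\|_2^2}{4\tau^2\omega_i^2}.\tag{6}$$

Because $k_i\ge0$, the last expectation is at most $2\tau\omega_iN_i$. By Fact 2.2, the fourth moments of the steps are at most $\mathrm{poly}$. This has two consequences.

- By Fact 2.4, each $k_i$ can be estimated to accuracy $1/\mathrm{poly}$ with high probability.
- The Hessian of $f$ on $\Omega$ has norm at most some $\Lambda=\mathrm{poly}$. Indeed, by (3) its entries are linear combinations of a constant and of means and covariances of squared step lengths, with polynomially bounded coefficients.

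The vertices of $\Omega$ are $v^i=(1-\gamma)e_i+(\gamma/n)\mathbf 1$.

> **procedure** Loop
> 1. Start with uniform $\omega$.
> 2. Estimate $(1-\gamma)k_i-\bar k$ within $\gamma$ for each $i$. If some estimate exceeds $2\gamma$, replace $\omega$ by $\omega+\frac{\gamma}{2\Lambda}(v^i-\omega)$ for that $i$, and repeat this step.
> 3. Compute $\hat k$ with $\max_ik_i+\gamma\le\hat k\le\max_ik_i+3\gamma$.
> 4. Return $X_0=2\sqrt{\hat k}\,Y$.

**Proof of Theorem 3.1:** Take $\Lambda\ge1$, and suppose that all estimates are accurate. When Step 2 moves, (6) shows that the derivative of $f$ along $v^i-\omega$ is at least $(1-\gamma)k_i-\bar k\ge\gamma$. As $\|v^i-\omega\|_2^2\le2$, the move increases $f$ by at least $\gamma^2/(4\Lambda)$.

On $\Omega$ we have $f\le CN$ by Theorem 4.2. We also have $f\ge-\gamma$, by (4) and $Z_m\le Z_1$. So Step 2 stops after $\mathrm{poly}$ moves.

At that point $(1-\gamma)k_i\le\bar k+3\gamma$ for every $i$. Lemmas 5.1 and 5.2 now give
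$$\hat k+\mathbb Ec(Y)\le(1+C\gamma)E^* .$$
By the inequality of arithmetic and geometric means, the left side is at least
$$3\big(\hat k\,(\mathbb Ec(Y)/2)^2\big)^{1/3}=3\big(\mathbb Ec(X_0)/4\big)^{2/3}.$$
Hence $\mathbb Ec(X_0)\le(1+C\gamma)\,\mathrm{opt}$. Also $J_i(X_0)=J_i(Y)/(4\hat k)\le1$. This proves the first property.

For the second, we cap the number of moves at the bound above and clip $\hat k$ to $[\gamma,CN]$. Neither change affects a successful run. Lemma 5.1 holds for every $\omega\in\Omega$, and $c\ge b\|\cdot\|_2$, so $\mathbb E|X_0|\le\mathrm{poly}$ in all cases. The stated form of $X_0$ follows from the definition of $Y$. ∎

## 6. SAMPLING FROM THE ENVELOPE

A sampler that is accurate only in total variation would not give pure privacy. We therefore build one whose output density is itself log-Lipschitz. This section uses only the second property in Theorem 3.1 and the bounds $I/2\preceq Q\preceq nI$. It therefore applies even when Loop fails.

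**Theorem 6.1.** *In polynomial time one can sample a vector $X$ with a $(1+3\gamma)$-Lipschitz log-density such that $\mathbb E\|FX\|\le(1+\gamma)\mathbb E_q\|Fx\|+\gamma$. Moreover, $\mathbb E_q\|Fx\|\le\mathrm{poly}$.*

### 6.1 Evaluating the envelope

For $|x|\le\mathrm{poly}$, the value $p(x)$ is, up to a fixed factor, the integral over $z$ of $e^{-U(z)}$ times a Gaussian density evaluated at $x-Tz$. This integrand has a tame potential. By Fact 2.4, we can compute $V(x)$ up to a fixed additive constant, within $1/\mathrm{poly}$, with failure probability $e^{-\mathrm{poly}}$. Since $0\preceq\nabla^2V\preceq nI$, finite differences give $\nabla V(x)$ with the same guarantees.

The function $V$ is even and convex, so it is smallest at $0$. Comparison with $v=-x$ shows that the minimizer defining $\bar V(x)$ has $|v|\le|x|$. The subgradient method on a ball of polynomial radius therefore computes $\bar V(x)$ within $1/\mathrm{poly}$, up to the same additive constant.

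We also need a tail bound. Under $p$ we have $\mathbb E|x|\le\mathrm{poly}$, so Fact 2.2 gives exponential tails at a polynomial scale. By the Hessian bound, $p\ge e^{-n}p(x)$ on half of the unit Euclidean ball around $x$. Hence there is an explicit $R=\mathrm{poly}$, with $R\ge1$, such that $p(x)\le e^{R-|x|/R}$. The logarithm of this bound is 1-Lipschitz, so the envelope obeys it too:
$$q(x)\le e^{-\bar V(x)}\le e^{R-|x|/R}.\tag{7}$$
In particular, $\mathbb E_q\|Fx\|\le\mathrm{poly}$.

### 6.2 An approximate oracle suffices

**Proof of Theorem 6.1:** Put $\rho=\gamma/(2N^2)$ and $\eta=\gamma\rho/(CN^2R)$. By (7), there is a cube of polynomial side outside which $q\le\eta^2r_{2R}$.

Divide the cube into cells on which $\bar V$ varies by at most $\eta/100$. Run the Metropolis walk of Fact 2.5 on their centers, using estimates of $\bar V$ accurate to $\eta/100$. Each estimate is computed at most once and then stored. We may therefore imagine that all estimates were drawn in advance.

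There are at most $e^{\mathrm{poly}}$ cells, and each has $q$-mass at least $e^{-\mathrm{poly}}$. So we can make the probability that any estimate is inaccurate smaller than $\eta/100$ times the least mass of a cell.

When all estimates are accurate, the stationary measure and the Dirichlet form of the walk are within constant factors of those for $\bar V$. The spectral gap is then still $1/\mathrm{poly}$. After $\mathrm{poly}$ steps, the walk is within a factor $1\pm\eta/100$ of stationarity at every cell. A uniform point of the final cell therefore has a density $\tilde q$, averaged over the estimates, with $e^{-\eta}q\le\tilde q\le e^{\eta}q$ on the cube.

Define
$$\nu=\frac{q+\eta r_{2R}}{1+\eta},\qquad\tilde\nu=\frac{\tilde q+\eta r_{2R}}{1+\eta}.$$
Then $\log\nu$ is $(1+2\gamma)$-Lipschitz, and $|\tilde\nu-\nu|\le2\eta\nu$ both inside and outside the cube.

We return a sample $X$ from $\tilde\nu*r_\rho$. Write this density as $\nu*r_\rho+(\tilde\nu-\nu)*r_\rho$. Differentiate $\nu$ in the first term and $r_\rho$ in the second. This gives
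$$|\nabla(\tilde\nu*r_\rho)|_*\le\Big(1+2\gamma+\frac{2\eta}{\rho}\Big)\,\nu*r_\rho\le(1+3\gamma)\,\tilde\nu*r_\rho .$$
Finally,
$$\mathbb E\|FX\|\le e^\eta\,\mathbb E_q\|Fx\|+N^{3/2}(2R\eta+\rho),$$
which gives the stated error bound. ∎

## 7. ANALYSIS OF THE GAUSSIAN TERM

It remains to compare $\Gamma(Q)$ with $\mathrm{opt}$. Comparisons of Gaussian and log-concave vectors in general norms have been studied before, for instance in [EL14]. We need a version in terms of Fisher information.

**Lemma 7.1.** *Let $X$ have density $e^{-V}$, where $V$ is convex with Lipschitz gradient, and let $G$ be a standard Gaussian.*

*(a) If $n=1$ and $J_1(X)\le1$, then $\mathbb E\|FG\|\le2\sqrt{\Delta\,\mathbb E\|FX\|}$.*

*(b) We have $\mathbb Ec(J(X)^{-1/2}G)\le C\log(2N)\,\mathbb Ec(X)$.*

**Proof:** Let $X_t$ be the stationary diffusion $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$. With $G=B_t/\sqrt t$, we have
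$$\sqrt{2t}\,G=(X_t-X_0)+\int_0^t\nabla V(X_u)\,du .\tag{8}$$

For (a), this gives $\sqrt{2t}\,\mathbb E\|FG\|\le2\,\mathbb E\|FX\|+t\Delta$. Take $t=2\,\mathbb E\|FX\|/\Delta$.

For (b), change coordinates so that $J(X)=I$, and take $t=1/2$. The integral in (8) has second-moment matrix at most $I/4$. Multiply (8) by $G^T$ and take expectations. By Cauchy–Schwarz, the matrix $B=\mathbb E[(X_t-X_0)G^T]$ satisfies $\|I-B\|_{\mathrm{op}}\le1/2$. Thus $BB^T\succeq I/4$. Facts 2.3 and 2.2 now give
$$\mathbb Ec(G)\le2\,\mathbb Ec(BG)\le C\log(2N)\,\mathbb Ec(X).\qquad∎$$

The lemma applies to the output of Loop, which is a Gaussian convolution of a log-concave vector.

### 7.1 Euclidean neighborhoods

**Proof of Corollary 1.3:** The matrix $Q=I$ is admissible. Apply Lemma 7.1(a) to the vector of Theorem 3.1, and let the accuracy parameter tend to zero. This gives
$$\Gamma(I)\le2\sqrt{\Delta\cdot\mathrm{opt}} .\tag{21}$$
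By (1), $\Delta\le4\,\mathrm{opt}$, so Theorem 1.2 with $\gamma=1/2$ proves the first claim. Theorem 1.2 with $\gamma/2$ in place of $\gamma$ proves the second. ∎

**Proof of Theorem 1.5:** Let $L$ be the unit ball of the error norm, and put $\theta=\sqrt{\Delta/\mathrm{opt}}\le2$.

For the lower bound on $\mathrm{opt}$, take $a$ and $X^*$ from Lemma 4.1, and let $\chi^2$ be the density of $X^*$. Put $R_0=\mathrm{opt}+2\gamma$ and
$$\phi(x)=\chi(x)\big((1+\theta)R_0-\|x-a\|\big)_+ .$$
This function vanishes outside $a+(1+\theta)R_0L$. By Jensen's inequality, $\|\phi\|_{L^2}\ge\theta R_0$. The error norm is $\Delta$-Lipschitz, so
$$\|\nabla\phi\|_{L^2}\le\tfrac{1+\gamma}{2}\|\phi\|_{L^2}+\Delta .$$
Rayleigh's principle gives
$$\frac{\sqrt{\lambda_1}}{(1+\theta)R_0}\le\frac{1+\gamma}2+\frac{\Delta}{\theta R_0}.$$
Letting $\gamma\to0$, we obtain $2\sqrt{\lambda_1}\le(1+\theta)(1+2\theta)\,\mathrm{opt}$. In particular, $\theta\to0$ as $\lambda_1/\Delta^2\to\infty$.

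For the upper bound, let $\psi$ be the positive first Dirichlet eigenfunction of $L$, with $\int\psi^2=1$. It is even, and it is log-concave [BL76]. Let $X_0$ be $2\sqrt{\lambda_1}$ times a sample from $\psi^2$. Then $J_1(X_0)=1$ and $\|X_0\|\le2\sqrt{\lambda_1}$.

Form $q$ from $X_0$ and $Q=I$ as in Section 3. Adding $1+2\gamma$ times a sample from $q$ is private. So Lemma 3.3 and (21) give
$$\mathrm{opt}\le(1+C\gamma)\big(2\sqrt{\lambda_1}+2\theta\cdot\mathrm{opt}/\kappa\big).$$
Here $\kappa$ depends only on $\gamma$. Let $\theta\to0$ and then $\gamma\to0$. ∎

### 7.2 Workloads on vector records

**Proof of Corollary 1.4:** We compute $Q$ from the output $X_0$ of Loop. The loop measure is invariant under signed permutations of the $D$ columns, and so is the law of $X_0$. Hence each $D\times D$ block of $J=J(X_0)$ is a multiple of the identity. That is, $J=J^0\otimes I_D$ for a positive definite $n\times n$ matrix $J^0$.

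Suppose Loop succeeds. Then $J^0_{ii}\le1/D$, so every entry of $J^0$ has absolute value at most $1/D$. Therefore $x^TJx\le|x|^2/D$.

We can sample $X_0$, and we can evaluate the gradient of its log-density as in Section 6.1. This gradient is $\mathrm{poly}$-Lipschitz and vanishes at the origin, so its fourth moments are at most $\mathrm{poly}$. Hence, with high probability, we can compute a symmetric matrix $\hat J$ with $J\preceq\hat J\preceq J+I/D$.

The matrix $Q=D\hat J/2$ is admissible, and $Q^{-1}\preceq2J^{-1}/D$. By Lemma 7.1(b),
$$\Gamma(Q)\le\frac{C\log(2nD)}{\sqrt D}\,\mathbb Ec(X_0)\le\frac{C\log(2nD)}{\sqrt D}\,\mathrm{opt}.$$

We run the mechanism of Section 3 with this $Q$, clipping the eigenvalues of $(Q+I)/2$ to $[1/2,n]$. Clipping changes nothing when the estimates are accurate, and it ensures that Theorem 6.1 applies when they are not. The proof of Theorem 1.2 now gives the result. ∎
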